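# D.C. PROGRAMMING WITHOUT A D.C. REPRESENTATION: LOGARITHMIC COMPLEXITY IN FIXED DIMENSION UNDER RANDOM LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider the global minimization, over a convex body of fixed dimension $n$, of a possibly nonsmooth d.c. function whose convex components are unknown. Only values of the function itself are available. Suppose that the linear term is randomly perturbed and that a bound is given for the Lipschitz constants of some pair of components. We show that a deterministic covering algorithm then finds an $\varepsilon$-optimal solution from $O(\log(1/\varepsilon))$ values, with any prescribed probability less than one. This order is optimal. A variant which needs no such bound uses $O(\log(1/\varepsilon)(\log\log(1/\varepsilon))^2)$ values for every d.c. function and almost every linear term. The algorithms do not certify their answers: a method which never fails needs at least order $\varepsilon^{-n/2}$ values.*

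**Key words.** D.c. functions, d.c. programming, global optimization, smoothed complexity, convex envelope, covering algorithm.

## 1. INTRODUCTION

A d.c. function is a difference $f-g$ of two finite convex functions. Such functions are important in global optimization because they form a very large class and still have a convex structure. The methods which exploit this structure, however, require the two components separately. The conical algorithm of Thoai [16] approximates the epigraph of $f$ from outside and obtains its bounds from the concavity of $t-g(x)$. The components are also needed in the prismatic algorithm [8] and in the cutting plane method of Pirani and Ulus [14]. For the latter, Pirani [13] recently proved an $O(\varepsilon^{-n/2})$ iteration bound when $f$ is smooth. The construction of representations is a subject of its own (cf. Ahmadi and Hall [1]).

Our starting point consists of two remarks in [16]. The first is that an explicit representation is usually hard to obtain. The second is that, in all tests reported there, an $\varepsilon$-optimal solution appeared long before the algorithm stopped. They suggest asking whether a representation is needed to *find* a solution, or only to *verify* it. We show that, for most linear terms, the mere existence of a representation allows a solution to be found from logarithmically many function values.

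Let $B$ be the Euclidean unit ball of $\mathbb R^n$. We consider the problem

$$(P)\qquad v(c)=\min\{\varphi_c(x)=\varphi(x)-c\cdot x:\ x\in F\} \tag{1.1}$$

under the following assumptions.

(A) The set $F$ is compact and convex, $rB\subset F\subset B$ for some $r>0$, and we can compute the point where a ray from the origin leaves $F$.

(B) The function $\varphi$ has an *$L$-representation*: $\varphi=f-g$ on $F$, where $f$ and $g$ are convex and $L$-Lipschitz on $F$. These functions are not known. We can only evaluate $\varphi_c$ at points of $F$.

(C) The vector $c$ is uniformly distributed in $\Sigma=[-\sigma,\sigma]^n$, where $0<\sqrt n\,\sigma\le L$.

Every d.c. function on $\mathbb R^n$ has an $L$-representation for some $L$. Assumption (C) is in the spirit of the smoothed analysis of Spielman and Teng [15]: the function $\varphi$ is arbitrary, and only $n$ coefficients are perturbed. A point $x\in F$ is *$\varepsilon$-optimal* if $\varphi_c(x)\le v(c)+\varepsilon$. We write $|A|$ for the volume of a set $A$, and $C$ for positive constants depending only on $n$.

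Our main result (Theorem 1) is that, under (A)–(C), an $\varepsilon$-optimal point can be found with probability at least $1-\eta$ from an expected number of at most

$$C\,\nu\log\nu\,\log\frac{2L}{\varepsilon},\qquad\text{where }\ \nu=\frac C\eta\Big(\frac L{r\sigma}\Big)^n, \tag{1.2}$$

objective values. The dependence on $\varepsilon$ is optimal. Up to logarithmic factors, so is the dependence on $\eta$ and on $L/\sigma$, each taken separately (Theorem 3). We also obtain a method which needs neither $L$ nor $\sigma$ and works for almost every $c$ (Theorem 2), and an extension to d.c. inequality constraints with random right-hand sides.

The hypotheses cannot simply be dropped. Without a perturbation, a conical well of depth $2\varepsilon$ can be hidden anywhere in a constant function, so that order $\varepsilon^{-n}$ values are needed. With the perturbation, at least order $\varepsilon^{-n/2}$ values are still needed if no failure is allowed, or if $\varphi$ is only assumed to be Lipschitz (Section 7).

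The closest earlier results for unknown functions are those of Munos [12] and of Bartlett, Gabillon and Valko [3]. They obtain polylogarithmic bounds without knowing the smoothness, provided that a fixed hierarchical partition has boundedly many near-optimal cells at each depth. A linear perturbation does not ensure this. For $\varphi(x)=|x_1-x_2^2|+x_2^2$ and all small $c$, the $\delta$-optimal set has width of order $\delta$ and length of order $\sqrt\delta$, so it meets about $\delta^{-1/2}$ squares of side $\delta$. For a general d.c. function the appropriate shapes may change at every scale, and they have to be learned from the values.

Our geometric tools have the following origins. The regions of Section 4 are due to Macbeath [11]. Proposition 4 is a functional form of their duality with caps of the polar body (cf. [2]). Proposition 6 is an estimate of the type of Ewald, Larman and Rogers [5]. Such estimates were applied to d.c. functions by Fu, Pokorný and Rataj [6], and a related incidence bound is given by Korsky [9]. The decisive estimate is Proposition 7, which controls all scales at once and is, as far as we know, new. Its proof follows Vitali's covering argument. Covering lemmas for sections of convex functions were developed by Caffarelli and Gutiérrez [4] under a doubling condition, which is not available here.

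Section 2 presents the algorithm, and Sections 3 and 4 describe its basic operations. The volume estimates are proved in Section 5 and the convergence theorems in Section 6. Section 7 contains examples which give the lower bounds.

## 2. A COVERING ALGORITHM FOR SOLVING PROBLEM $(P)$

The idea is to form a convex envelope of the values computed so far, and to let its level sets determine where new trial points are placed and how densely in each direction.

After subtracting the value $\varphi_c(0)$, we may assume that $f(0)=g(0)=0$. Define

$$p(x)=\min\{t\ge1:\ x\in tF\},\qquad \pi(x)=x/p(x)\in F,$$

and extend the objective along rays by

$$\Phi_c(x)=p(x)\,\varphi_c(\pi(x))+5L\,(p(x)-1). \tag{2.1}$$

Then $\Phi_c(x)=\Phi_0(x)-c\cdot x$, and one value of $\Phi_c$ costs one value of $\varphi_c$ at a feasible point.

For a finite set $Y$ of evaluated points, put $\gamma=\min_Y\Phi_c$ and

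$$\psi(x)=\max\{a\cdot x+b:\ a\in\Sigma,\ \ a\cdot y+b\le\Phi_c(y)\ \ (y\in Y)\}. \tag{2.2}$$

The function $\psi$ is convex and polyhedral, tends to infinity with $\|x\|$, and has minimum $\gamma$. It can only decrease when points are added to $Y$. It need not be a lower bound for $\Phi_c$. For $\delta>0$ we use the two polytopes

$$S=\{\psi\le\gamma+5\delta\},\qquad K=\{\psi\le\gamma+15\delta\}, \tag{2.3}$$

and for $x\in\operatorname{int}K$ we put $M_K(x)=\{d:\ x+d\in K,\ x-d\in K\}$. A parameter $\nu\ge2$ fixes the density of the trial points.

**Algorithm 1.**

*Initialization.* Set $Y\leftarrow\{0\}$, $\delta\leftarrow L$.

**while** $5\delta>\varepsilon$ **do**

> Compute $\gamma$, $\psi$, $S$ and $K$ from $Y$;
>
> Choose centres $x^1,\dots,x^m\in S$ such that the sets $x^i+\frac12M_K(x^i)$ cover $S$;
>
> Enclose each set $x^i+2M_K(x^i)$ in a parallelotope $R_i$;
>
> Evaluate $\Phi_c$ at the trial points of $R_1,\dots,R_m$ and add these points to $Y$;
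>
> Set $\delta\leftarrow\delta/2$.

**endwhile**

Return $\pi(y)$, where $y$ minimizes $\Phi_c$ over $Y$.

The centres, parallelotopes and trial points are specified in Section 4. Iteration $k$ uses $\delta_k=2^{1-k}L$, and there are $J=\lceil\log_2(5L/\varepsilon)\rceil$ iterations. With $\varepsilon=0$ the algorithm runs indefinitely. It does not need to know $c$.

## 3. CONICAL EXTENSION AND CONVEX ENVELOPE

We first check that (2.1) preserves both the optimal value and the existence of a representation.

**Proposition 1.** *(a) There is an $(8L/r)$-Lipschitz convex function $w$ on $\mathbb R^n$ such that $w-\Phi_0$ is convex.*

*(b) For $c\in2\Sigma$ we have $\Phi_c(x)\ge\varphi_c(\pi(x))+L(p(x)-1)$. In particular, $\min\Phi_c=v(c)$.*

*Proof.* The function $p$ is convex and $(1/r)$-Lipschitz. On $F$, the function $f$ is a supremum of supporting affine functions $q\cdot y-\beta$ with $\|q\|\le L$ and $0\le\beta\le2L$. Hence

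$$\tilde f(x):=p(x)f(\pi(x))+2Lp(x)=\sup_{(q,\beta)}\{q\cdot x+(2L-\beta)p(x)\}$$

is convex and $(3L/r)$-Lipschitz. Define $\tilde g$ in the same way. Then $w=\tilde f+5L(p-1)$ satisfies $w-\Phi_0=\tilde g$, which proves (a).

For (b), write $\Phi_c=\varphi_c\circ\pi+(p-1)(\varphi_c\circ\pi+5L)$, and note that $\varphi_c\ge-4L$ on $F$ and that $\Phi_c=\varphi_c$ there. □

The following functions are used only in the analysis. Put

$$h(x)=\max_{c'\in2\Sigma}\{c'\cdot x+v(c')\}. \tag{3.1}$$

By Proposition 1, $h$ is the supremum of all affine minorants of $\Phi_0$ with slope in $2\Sigma$. It is convex and $2L$-Lipschitz, and it tends to infinity with $\|x\|$. *Neither $h$ nor $w$ depends on $c$.* For the given $c\in\Sigma$, write $v=v(c)$ and

$$E(x)=\Phi_c(x)-v,\qquad H(x)=h(x)-c\cdot x-v.$$

Then $0\le H\le E$, and both functions have minimum zero. We shall show that, for most $c$, the algorithm maintains the inequality

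$$\psi(x)-v\le5\max\{E(x),\delta\}\qquad\text{for all }x\in\mathbb R^n. \tag{3.2}$$

**Proposition 2.** *Inequality (3.2) holds after the initialization. Whenever it holds, we have*

$$\tfrac13H\le\psi-v\le5(H+\delta), \tag{3.3}$$

$$v\le\gamma\le v+5\delta,\qquad\{E\le\delta\}\subset S,\qquad K\subset\{H\le60\delta\}. \tag{3.4}$$

*Proof.* Initially $\psi(x)=\sigma\sum_i|x_i|\le L\|x\|\le Lp(x)\le L+E(x)$, and $-v\le3L$. This gives (3.2) with $\delta=L$.

The function $H$ is a maximum of affine minorants $\ell$ of $E$ with slopes in $3\Sigma$. Since $E\ge0$, each function $v+\ell/3$ is admissible in (2.2). This proves the first inequality in (3.3).

Conversely, let the affine function $\ell$ be admissible in (2.2). By (3.2),

$$\tfrac15(\ell(x)-v)-\delta+c\cdot x+v$$

is an affine minorant of $\Phi_0$. Its slope lies in $2\Sigma$, so it is at most $h(x)$. This proves the second inequality.

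Applying (3.2) at a zero of $E$ gives $\gamma\le v+5\delta$, and $\gamma\ge v$ is clear. If $E(x)\le\delta$, then $\psi(x)\le v+5\delta\le\gamma+5\delta$. Finally, on $K$ we have $H\le3(\psi-v)\le60\delta$. □

## 4. CONSTRUCTION OF THE COVER AND OF THE TRIAL POINTS

A vector $d$ belongs to $M_K(x)$ exactly when $|\nabla\ell\cdot d|\le\ell(x)$ for every affine function $\ell$ which is nonnegative on $K$. Consequently, for $0\le\theta<1$,

$$y\in x+\theta M_K(x)\quad\Longrightarrow\quad(1-\theta)M_K(x)\subset M_K(y)\subset(1+\theta)M_K(x). \tag{4.1}$$

The centres are chosen successively. As long as some point of $S$ lies outside the interiors of all sets $x^i+\frac12M_K(x^i)$ already chosen, the lexicographically smallest such point becomes the next centre.

**Proposition 3.** *The sets $x^i+\frac16M_K(x^i)$ are pairwise disjoint, and the process is finite.*

*Proof.* Suppose that the sets with indices $i<j$ have a common point. Applying (4.1) twice gives $M_K(x^j)\subset\frac75M_K(x^i)$. Hence

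$$x^j-x^i\in\big(\tfrac16+\tfrac7{30}\big)M_K(x^i)=\tfrac25M_K(x^i),$$

contrary to the choice of $x^j$. Since $S$ is a compact subset of $\operatorname{int}K$, the volumes of these disjoint subsets of $K$ are bounded away from zero. □

For a centre $x$, choose vertices $d^1,\dots,d^n$ of $M_K(x)$ with the largest absolute determinant, and put $R=x+\sum_i[-2,2]\,d^i$. By Cramer's rule, and because $M_K(x)$ contains all points $\pm d^i$,

$$x+2M_K(x)\subset R,\qquad|R|\le2^nn!\,|M_K(x)|. \tag{4.2}$$

Next, fix a set $T_\nu$ of at most $C\nu\log\nu$ points which meets every closed convex subset of $[0,1]^n$ of volume at least $1/\nu$. Such a set exists for the following reason. By John's theorem, every convex body contains an ellipsoid with at least $n^{-n}$ times its volume. Ellipsoids have finite Vapnik–Chervonenkis dimension, so by the net theorem of Haussler and Welzl [7], $O(t\log t)$ points suffice to meet all ellipsoids of volume at least $1/t$ in the cube.

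The *trial points* of $R$ are the images of $T_\nu$ under an affine map of the cube onto $R$. They have the following property for every compact convex set $W=-W$:

$$z+W\subset R,\ \ |W|\ge2|R|/\nu\quad\Longrightarrow\quad z\in\operatorname{conv}\{\text{trial points in }z+W\}. \tag{4.3}$$

Indeed, otherwise a hyperplane through $z$ would cut off a closed half of $z+W$ containing no trial point. This half has volume at least $|R|/\nu$, a contradiction.

For fixed $n$ and given $T_\nu$, all these constructions take a number of arithmetic operations polynomial in the numbers of points and centres. In particular, the next centre is a vertex of the arrangement formed by the facet hyperplanes of $S$ and of the regions already chosen.

## 5. VOLUME ESTIMATES FOR APPROXIMATE SUBDIFFERENTIALS

For a Lipschitz convex function $u$ on $\mathbb R^n$ and $\delta>0$, put

$$\partial_\delta u(x)=\{q:\ u(y)\ge u(x)+q\cdot(y-x)-\delta\ \text{ for all }y\},$$

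$$M_u(x,\delta)=\{d:\ u(x+d)+u(x-d)-2u(x)\le\delta\}.$$

By convexity, for $A\ge1$ and any subgradient $q_0\in\partial u(x)$,

$$M_u(x,A\delta)\subset A\,M_u(x,\delta),\qquad\partial_{A\delta}u(x)-q_0\subset A\,(\partial_\delta u(x)-q_0). \tag{5.1}$$

We consider only functions for which the sets $M_u(x,\delta)$ are bounded. This holds for $h$, and therefore also for $h+w$. The polar of a set $M$ is denoted by $M^\circ$.

**Proposition 4.** *Let $D=\partial_\delta u(x)$ and $M=M_u(x,\delta)$. Then*

$$\delta M^\circ\subset D-D\subset3\delta M^\circ,\qquad C^{-1}\delta^n\le|M|\,|D|\le C\delta^n. \tag{5.2}$$

*Proof.* After a translation and the subtraction of an affine function, we may assume that $x=0$ and $u\ge u(0)=0$. Then $D=\{u^*\le\delta\}$ and $u^*(0)=0$, where $u^*$ is the conjugate function.

For $d\in M$ and $q,q'\in D$ we have $(q-q')\cdot d\le u(d)+u(-d)+2\delta\le3\delta$. This is the second inclusion.

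Now let $d$ be a boundary point of $M$, so that $u(d)+u(-d)=\delta$. We claim that $q\cdot d=u(d)$ for some $q\in D$. If $u(d)=0$, take $q=0$. Otherwise take $s\in\partial u(d)$ and $\lambda=u(d)/(s\cdot d)\in(0,1]$. Then

$$u^*(\lambda s)\le\lambda u^*(s)=\lambda(s\cdot d-u(d))\le u(d)\le\delta,$$

so $q=\lambda s$ is as required. Similarly, $-q'\cdot d=u(-d)$ for some $q'\in D$. Thus the support function of $D-D$ is at least $\delta$ on the boundary of $M$, which is the first inclusion.

If $b$ is the centroid of $D$, Minkowski's inclusion $b-D\subset n(D-b)$ gives

$$D-D\subset(n+1)(D-b). \tag{5.3}$$

Hence $|D|\le|D-D|\le(n+1)^n|D|$. By John's theorem, $C^{-1}\le|M|\,|M^\circ|\le C$. The volume estimate follows. □

We call $b+\frac12(D-b)$ the *core* of $D$. Its volume is $2^{-n}|D|$.

**Proposition 5.** *Let $\delta'\le\delta$, and suppose that the core of $D=\partial_{\delta'}u(x)$ meets $\partial_\delta u(y)$. Then*

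$$u(y)-u(x)-t\cdot(y-x)\le(4n+5)\delta\qquad\text{for all }t\in D. \tag{5.4}$$

*If $\delta'=\delta$, then also $y\in x+(4n+4)M_u(x,\delta)$.*

*Proof.* Let $q$ be a common point and let $e\in D-D$. By (5.3), the point $q'=q+e/(2n+2)$ lies in $D$. Therefore

$$q'\cdot(y-x)-\delta'\le u(y)-u(x)\le q\cdot(y-x)+\delta.$$

It follows that $e\cdot(y-x)\le(4n+4)\delta$ for all $e\in D-D$. Taking $e=q-t$ and using the right-hand inequality again, we obtain (5.4). If $\delta'=\delta$, the last assertion follows from the first inclusion in (5.2) by polarity. □

The number of centres will be estimated by the integral

$$I(c,\delta)=\int_{\{x:\ c\in\partial_\delta h(x)\}}\frac{dx}{|M_h(x,\delta)|}.$$

For $c\in\Sigma$, the domain of integration is exactly $\{H\le\delta\}$.

**Proposition 6.** *Under (C), $\mathbb E\,I(c,\delta)\le(16n+16)^n$ for every $\delta>0$.*

*Proof.* Let $A_q$ be the set of all $x$ such that $q$ lies in the core of $\partial_\delta h(x)$. It is empty unless $q\in2\Sigma$. By Proposition 5, $A_q\subset x+(4n+4)M_h(x,\delta)$ for every $x\in A_q$. Thus $|A_q|\le(4n+4)^n|M_h(x,\delta)|$ on $A_q$, and

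$$\int_{A_q}\frac{dx}{|M_h(x,\delta)|}\le(4n+4)^n.$$

Two applications of Fubini's theorem give

$$\int_{\mathbb R^n} I(c,\delta)\,dc=\int\frac{|\partial_\delta h(x)|}{|M_h(x,\delta)|}\,dx=2^n\int_{2\Sigma}\int_{A_q}\frac{dx}{|M_h(x,\delta)|}\,dq\le(8n+8)^n|2\Sigma|.$$

It remains to divide by $|\Sigma|$. □

The algorithm can learn about $h$ through (3.3), but it has no access to $w$. The next proposition shows that, for most $c$, the unknown function $w$ shrinks the regions $M_h$ by at most a fixed factor in volume. This holds at all near-optimal points and at all scales simultaneously.

**Proposition 7.** *Let $u=h+w$ and $V>0$. There is a Borel set $Z$ with $|Z|\le C(L/r)^n/V$ such that, for all $c\notin Z$, all $k\ge1$ and all $x$,*

$$c\in\partial_{\delta_k}h(x)\quad\Longrightarrow\quad|\partial_{\delta_k}u(x)|\le V\,|\partial_{\delta_k}h(x)|. \tag{5.5}$$

*Proof.* Call a pair $(x,\delta_k)$ *bad* if the inequality in (5.5) fails. By the core of a pair we mean the core of $\partial_{\delta_k}u(x)$. For $k=1,2,\dots$ in turn, select a maximal family of bad pairs $(x,\delta_k)$ whose cores are disjoint from each other and from all cores selected before. The cores have positive volume and lie in $(10L/r)B$, because $u$ is $(10L/r)$-Lipschitz. Hence there are at most countably many selected pairs $(y,\delta)$, and

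$$\sum_{(y,\delta)}|\partial_\delta h(y)|\le\frac1V\sum_{(y,\delta)}|\partial_\delta u(y)|\le\frac{2^n}V\,|(10L/r)B|.$$

Let $Z$ be the union of the sets $\partial_{(4n+6)\delta}h(y)$ over the selected pairs. By (5.1), it satisfies the stated volume bound.

Let $(x,\delta')$ be any bad pair and let $c\in\partial_{\delta'}h(x)$. We must show that $c\in Z$. By maximality, the core of $(x,\delta')$ meets the core of a selected pair $(y,\delta)$ with $\delta\ge\delta'$. Take $s\in\partial w(x)$. Then $c+s\in\partial_{\delta'}u(x)$, so the convexity of $w$ and (5.4) give

$$h(y)-h(x)-c\cdot(y-x)\le u(y)-u(x)-(c+s)\cdot(y-x)\le(4n+5)\delta.$$

The point $x$ minimizes $z\mapsto h(z)-c\cdot z$ to within $\delta'$. Hence $y$ does so to within $(4n+6)\delta$, which means that $c\in\partial_{(4n+6)\delta}h(y)\subset Z$. □

## 6. CONVERGENCE OF ALGORITHM 1

Let $m_k$ denote the number of centres at iteration $k$.

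**Proposition 8.** *Assume (A)–(C). Outside a set of vectors $c$ of probability at most $C(L/(r\sigma))^n/\nu$, inequality (3.2) holds after every iteration, and*

$$m_k\le840^n\,I(c,60\delta_k)\qquad\text{for all }k. \tag{6.1}$$

*Proof.* Apply Proposition 7 with $V=\nu/(2C_0)$, where $C_0$ is the constant in (6.2) below, and let $c\in\Sigma\setminus Z$. By Proposition 2, we may assume inductively that (3.2) holds at the beginning of iteration $k$. Write $\delta=\delta_k$, and let $\psi'$ be the function (2.2) at the end of this iteration. We have to prove that

$$\psi'(z)-v\le5\max\{E(z),\delta/2\}\qquad\text{for all }z.$$

If $E(z)>\delta$, this follows from $\psi'\le\psi$. So let $E(z)\le\delta$, and put $W=\frac12M_u(z,\delta)$ with $u=h+w$. Since $u-E$ is convex, every $d\in W$ satisfies

$$E(z+d)+E(z-d)-2E(z)\le u(z+d)+u(z-d)-2u(z)\le\delta/2.$$

As $E\ge0$, we obtain $E\le5\delta/2$ on $z+W$. By (3.2), $\psi\le v+25\delta/2$ on this set, and hence $W\subset M_K(z)$.

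By (3.4) we have $z\in S$, so $z\in x+\frac12M_K(x)$ for some centre $x$. Let $R$ be its parallelotope. By (4.1) and (4.2),

$$z+W\subset z+\tfrac32M_K(x)\subset x+2M_K(x)\subset R.$$

On the other hand, $0\le H\le60\delta$ on $K$, so (4.1) and (5.1) give

$$\tfrac12M_K(x)\subset M_K(z)\subset M_h(z,120\delta)\subset120\,M_h(z,\delta).$$

Moreover $H(z)\le\delta$, that is, $c\in\partial_\delta h(z)$. From (5.5) and (5.2) we get $|M_h(z,\delta)|\le CV|M_u(z,\delta)|$. Together with (4.2), this yields

$$|R|\le C_0V|W|=\tfrac12\nu|W|, \tag{6.2}$$

where $C_0$ depends only on $n$. By (4.3), $z$ is a convex combination of trial points in $z+W$. At each of them $\psi'\le\Phi_c\le v+5\delta/2$. Thus $\psi'(z)\le v+5\delta/2$, which completes the induction.

To prove (6.1), let $x$ be a centre and $y\in x+\frac16M_K(x)$. By convexity $\psi(y)\le\gamma+7\delta$, and in particular $H(y)\le60\delta$. For $d\in M_h(y,60\delta)$ we have $H(y\pm d)\le180\delta$, and hence $\psi(y\pm d)\le\gamma+905\delta$ by (3.3). Since $7+905/120<15$, the points $y\pm d/120$ lie in $K$. Therefore

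$$M_h(y,60\delta)\subset120\,M_K(y)\subset140\,M_K(x).$$

It follows that each set $x+\frac16M_K(x)$ contributes at least $840^{-n}$ to $I(c,60\delta)$. These sets are disjoint by Proposition 3. □

Put $C_1=(840(16n+16))^n$. To limit the work for exceptional vectors $c$, we interrupt the algorithm as soon as the total number of centres exceeds $2C_1J/\eta$.

**Theorem 1.** *Assume (A)–(C), and let $0<\eta<1$ and $0<\varepsilon\le L$. Choose $\nu=C\eta^{-1}(L/(r\sigma))^n$ with $C$ sufficiently large. Then Algorithm 1, with the above interruption rule, returns an $\varepsilon$-optimal solution of $(P)$ with probability at least $1-\eta$. The expected number of objective values is at most $C\nu\log\nu\,\log(2L/\varepsilon)$, and the actual number never exceeds $1/\eta$ times this bound.*

*Proof.* Choose $\nu$ so that the exceptional set in Proposition 8 has probability at most $\eta/2$. Outside this set, the total number of centres is at most

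$$X=840^n\sum_{k=1}^JI(c,60\delta_k),$$

and $\mathbb EX\le C_1J$ by Proposition 6. By Markov's inequality, $X>2C_1J/\eta$ with probability at most $\eta/2$.

Thus, with probability at least $1-\eta$, the algorithm is not interrupted and ends with (3.2) and $5\delta\le\varepsilon$. By Proposition 1(b) and (3.4), its output is then feasible and has value at most $\gamma\le v+\varepsilon$.

The expected number of centres at which trial points are evaluated is at most $\mathbb EX+(\eta/2)(2C_1J/\eta)\le2C_1J$. Their actual number is at most $2C_1J/\eta$. Each costs at most $C\nu\log\nu$ values. □

The knowledge of $L$ and $\sigma$ can be dispensed with at a small cost.

**Theorem 2.** *Under (A), there is a single deterministic method, using only objective values and having no stopping rule, with the following property. For every d.c. function $\varphi$ on $\mathbb R^n$ and almost every $c\in\mathbb R^n$, its best feasible point is $\varepsilon$-optimal after*

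$$O\big(\log(1/\varepsilon)\,(\log\log(1/\varepsilon))^2\big)$$

*evaluations as $\varepsilon\to0$. The implied constant depends on $F$, $\varphi$ and $c$.*

*Proof.* For each pair of integers $\sigma\ge1$, $\nu\ge2$, run a copy of Algorithm 1 with $L=n\sigma$ and $\varepsilon=0$, without interruption. Number the copies, and give every $2^i$-th evaluation to copy $i$.

Fix $\sigma$ so large that $\varphi$ has an $L$-representation. The probability of the exceptional set in Proposition 8 tends to zero as $\nu\to\infty$. Hence almost every $c\in[-\sigma,\sigma]^n$ is nonexceptional for some $\nu$. By Proposition 6, the series

$$\sum_{k\ge1}\frac{I(c,60\delta_k)}{k\log^2(k+1)}$$

has finite mean, so it converges for almost every such $c$. By (6.1), the corresponding copy performs its first $J$ iterations with $O(J\log^2J)$ evaluations, and its error is then at most $5L2^{-J}$. This copy receives a fixed fraction of all evaluations. Finally, the cubes $[-\sigma,\sigma]^n$ exhaust $\mathbb R^n$. □

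A standard exact penalty argument extends Theorem 1 to nonconvex constraints whose representations are also unknown.

**Corollary.** *Assume (A) and (C), and let $\varphi,\chi_1,\dots,\chi_m$ have $L$-representations. Let $b$ be uniformly distributed in $[-\sigma,\sigma]^m$ and independent of $c$. Consider*

$$\bar v=\min\{\varphi_c(x):\ x\in F,\ \ \chi_i(x)\le b_i\ \ (i=1,\dots,m)\}.$$

*For fixed $n,m,L,r,\sigma$ and $\eta>0$, one can compute a point $x\in F$ from $O(\log(1/\varepsilon))$ values of $\varphi_c,\chi_1,\dots,\chi_m$ such that, with probability at least $1-\eta$, either the problem is infeasible, or*

$$\varphi_c(x)\le\bar v+\varepsilon,\qquad\chi_i(x)\le b_i+\varepsilon\quad(i=1,\dots,m).$$

*Proof.* Let $Q=\max\{0,\chi_1-b_1,\dots,\chi_m-b_m\}$. If $\chi_i=f_i-g_i$ and $G=\sum g_i$, then $Q=(Q+G)-G$ is an $mL$-representation.

Fix $c$, and let $e=(1,\dots,1)$. Along each line in direction $e$, the optimal value $\bar v(b)$ is nonincreasing, and it has variation at most $6L$ on the half-line where it is finite. By the one-dimensional Hardy–Littlewood inequality, the points of this half-line at which

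$$\bar v(b+se)\ge\bar v(b)-\Lambda s\quad\text{for all }s\ge0 \tag{6.3}$$

fails have measure $O(L/\Lambda)$. By Fubini's theorem, we can choose $\Lambda$, depending only on $m,L,\sigma,\eta$, so that the problem is feasible and violates (6.3) with probability at most $\eta/2$.

If the problem is feasible and (6.3) holds, then $\varphi_c+\Lambda Q\ge\bar v$ on $F$. Hence $\varphi_c+(\Lambda+1)Q$ has minimum $\bar v$, and each of its $\varepsilon$-optimal points satisfies $Q\le\varepsilon$ and $\varphi_c\le\bar v+\varepsilon$. For each fixed $b$, apply Theorem 1 to $\varphi+(\Lambda+1)Q$ with failure probability $\eta/2$. □

We add three remarks.

a) The number $L$ may refer to the best representation of $\varphi$, even if nobody can compute it.

b) The exceptional set in Proposition 8 does not depend on $\varepsilon$. This is why the same number of trial points per centre suffices at every scale.

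c) The constants grow rapidly with $n$, and we make no claim about practical efficiency. An exponential dependence on $n$ is unavoidable, as Example 1 below shows.

## 7. EXAMPLES AND LOWER BOUNDS

In this section $F=B$, and $c$ satisfies (C). A method may be randomized and may be told $c$, but it learns about $\varphi$ only through function values. We count its output among the evaluated points.

**Theorem 3.** *Let $16\sqrt n\,\sigma\le L$. Suppose that, for every $\varphi$ with an $L$-representation, a method uses at most $N$ values in expectation and returns an $\varepsilon$-optimal point with probability at least $1-\eta$.*

*(a) If $0<\eta\le2^{-n-7}$ and $0<\varepsilon\le\sigma\eta^4$, then*

$$N\ge\frac1{C\eta}\max\Big\{\Big(\frac L\sigma\Big)^n,\ \frac L\sigma\log\frac\sigma\varepsilon\Big\}.$$

*(b) If $\eta=0$ and $0<\varepsilon\le\sigma/8$, then $N\ge C^{-1}\big(L^2/(\sigma\varepsilon)\big)^{n/2}$.*

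*Proof.* Put $a=\sqrt n\,\sigma$ and $x^*=c/(2a)$, so that $\|x^*\|\le\frac12$. We use functions $\varphi(x)=a\|x\|^2-\tau(x)$ with $\tau\ge0$. Up to a known constant, the objective is then $a\|x-x^*\|^2-\tau(x)$.

**Example 1. A single well.** Let $0<t\le\frac12$ satisfy $at^2>\varepsilon$. For $y\in B$ put

$$\tau_y(x)=\max\{0,\ 2at^2-\tfrac L2\|x-y\|\}.$$

An $L$-representation is given by $f=a\|x\|^2+\frac L2\|x-y\|$ and $g=\max\{2at^2,\frac L2\|x-y\|\}$. The well has radius $\rho=4at^2/L$.

Fix $c$ and the random choices of the method, and suppose that it evaluates $T$ points when $\tau=0$. If none of them lies in the well, the run for $\tau_y$ is the same, and its output has value at least $0$. If also $\|y-x^*\|\le t$, then the value at $y$ is at most $-at^2<-\varepsilon$, so the method fails. For $y$ uniform in $B$, this happens with probability at least $t^n-T\rho^n$. Averaging gives

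$$\eta\ge t^n-N\rho^n.$$

With $t^n=2\eta$ we obtain $N\ge(L/(4a))^n/(4\eta)$, which is the first bound in (a). With $\eta=0$ and $t^2=2\varepsilon/a$ we obtain $N\ge(L^2/(32a\varepsilon))^{n/2}$, which is (b).

**Example 2. Wells at many scales.** Put

$$\lambda=8\eta\le\tfrac1{32},\qquad\kappa=128\lambda a/L\le\tfrac14,\qquad t_j=\lambda2^{-j}.$$

Let $J$ now be the largest integer with $at_J^2>\varepsilon$. The assumption $\varepsilon\le\sigma\eta^4$ implies $J\ge\frac14\log_2(a/\varepsilon)$. To a pair $z=(j,y)$ with $1\le j\le J$ and $y\in[-1,1]$, assign the slope $s_z=2at_j/\kappa\le L/128$ and the well

$$\tau_z(x)=\max\{0,\ 2at_j^2-s_z|x_1-y|\},$$

whose half-width is $\kappa t_j$.

For a finite set $\Pi$ of pairs, let $\tau=\max_{z\in\Pi}\tau_z$ (zero if $\Pi$ is empty) and $s(\Pi)=\sum_{z\in\Pi}s_z$. The functions $G(x)=\sum_{z=(j,y)\in\Pi}s_z|x_1-y|$ and $G+\tau$ are convex and $s(\Pi)$-Lipschitz. Hence $\varphi=(a\|x\|^2+G)-(G+\tau)$ is an $L$-representation whenever $s(\Pi)\le L/2$.

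Let $\Pi$ be a Poisson process, independent of $c$, whose intensity measure $\mu$ has density $2\lambda/(Jt_j)$ at scale $j$. Then $\mathbb E\,s(\Pi)=L/16$. Define

$$U=\{(j,y):\ t_j/2\le y-x_1^*\le t_j\},\qquad U^+=\{(j,y):\ |y-x_1^*|\le2t_j\},$$

so that $\mu(U)=\lambda$ and $\mu(U^+)=8\lambda\le\frac14$. If $\Pi\cap U^+=\emptyset$, the objective is nonnegative everywhere, because $(2-\kappa)^2>2$. If $\Pi$ meets $U$, its minimum is less than $-\varepsilon$.

A point $x$ can lie in the well of a pair $(j,y)\in U$ only if $t_j/4\le x_1-x_1^*\le5t_j/4$. This holds for at most three indices $j$. Thus the pairs in $U$ whose wells contain $x$ have $\mu$-measure at most $12\kappa\lambda/J$.

Let $\mathcal G$ be the event that $s(\Pi)\le L/4$, that $\Pi\cap U^+=\emptyset$, and that the method evaluates at most $J/(24\kappa)$ points. On $\mathcal G$, the pairs $z\in U$ whose wells contain no evaluated point have measure at least $\lambda/2$. For each such $z$, the instance $\Pi\cup\{z\}$ has total slope at most $L/2$, the run on it is unchanged, and the method fails.

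We now use the Mecke formula [10, Theorem 4.1], which states that

$$\mathbb E\sum_{z\in\Pi}\Theta(z,\Pi\setminus\{z\})=\int\mathbb E\,\Theta(z,\Pi)\,d\mu(z)$$

for measurable $\Theta\ge0$. Let $\Theta(z,\Pi)$ indicate that $\mathcal G$ holds and that $z$ is one of the pairs just described. At most one term on the left is nonzero, since $U\subset U^+$. A nonzero term means that the method fails on an instance with an $L$-representation. Therefore

$$\eta\ge\tfrac12\lambda\,\mathbb P(\mathcal G),\qquad\text{that is,}\quad\mathbb P(\mathcal G)\le\tfrac14.$$

By Markov's inequality, the first two conditions in $\mathcal G$ hold together with probability at least $\frac12$. Hence, with probability at least $\frac14$, the instance has an $L$-representation and more than $J/(24\kappa)$ points are evaluated. Thus $N\ge J/(96\kappa)$, which is the second bound in (a). □

Finally, a modification of Example 1 shows that the existence of the representation is essential in Theorem 1. Take $t^2=2\varepsilon/a$, and replace $\|x-y\|$ by the distance from $x$ to a uniformly shifted copy of the lattice $(t/\sqrt n)\mathbb Z^n$. The function $\varphi$ is still $L$-Lipschitz on $B$, and there is always a well centred within distance $t$ of $x^*$. A given point lies in a well with probability at most $C(\rho/t)^n$. Comparison with the run for $\tau=0$ shows that the probability of success is at most $CN(\rho/t)^n$. On the class of $L$-Lipschitz functions, success with probability $\frac12$ therefore requires at least order $\varepsilon^{-n/2}$ values.

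## REFERENCES

1. A. A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Mathematical Programming **169** (2018), 69-94.

2. R. Arya, S. Arya, G. D. da Fonseca and D. M. Mount, *Optimal bound on the combinatorial complexity of approximating polytopes*, ACM Trans. Algorithms **18** (2022).

3. P. L. Bartlett, V. Gabillon and M. Valko, *A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption*, Proc. Algorithmic Learning Theory, 2019.

4. L. A. Caffarelli and C. E. Gutiérrez, *Real analysis related to the Monge-Ampère equation*, Trans. Amer. Math. Soc. **348** (1996), 1075-1092.

5. G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika **17** (1970), 1-20.

6. J. H. G. Fu, D. Pokorný and J. Rataj, *Kinematic formulas for sets defined by differences of convex functions*, Adv. Math. **311** (2017), 796-832.

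7. D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom. **2** (1987), 127-151.

8. R. Horst, T. Q. Phong, N. V. Thoai and J. de Vries, *On solving a d.c. programming problem by a sequence of linear programs*, J. Global Optim. **1** (1991), 183-203.

9. S. Korsky, *Sharp antipode-neighbor bounds in every dimension*, Preprint, arXiv:2610.14037, 2026.

10. G. Last and M. Penrose, *Lectures on the Poisson process*, Cambridge University Press, 2017.

11. A. M. Macbeath, *A theorem on non-homogeneous lattices*, Ann. of Math. **56** (1952), 269-293.

12. R. Munos, *Optimistic optimization of a deterministic function without the knowledge of its smoothness*, Advances in Neural Information Processing Systems **24**, 2011.

13. F. M. Pirani, *DC decompositions and cutting-plane approximation: geometry and complexity*, Preprint, arXiv:2609.28319, 2026.

14. F. M. Pirani and F. Ulus, *Global solution algorithms for DC programming via polyhedral approximations of convex functions*, J. Global Optim. **93** (2025), 335-357.

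15. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385-463.

16. N. V. Thoai, *Employment of conical algorithm and outer approximation method in d.c. programming*, Tạp chí Toán học (Journal of Mathematics) **22** (1994), no. 1 & 2, 71-85.
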